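\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Sine}{\mathrm{Sine}_4}

\begin{document}

\title{Random moment sequences on an arbitrary compact subset of the line: Chebyshev roots and local universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $K\subset\R$ be an infinite compact set, and draw a point uniformly from the space of the first $2n-1$ moments of probability measures on $K$. This point determines orthogonal polynomials and a quadrature formula with nodes in $K$, its lower principal representation. We find the joint distribution of the nodes. We prove that the nodes, and also the roots of the orthogonal polynomials, follow the roots of the Chebyshev polynomials of $K$ on all scales. The error in the Stieltjes transform is logarithmic in the local number of nodes, and the constants do not depend on $K$. Finally, the nodes near a point $\xi\in K$ converge after rescaling to the $\Sine$ process if and only if $K$ is not porous at $\xi$. In particular, they do so at Lebesgue almost every point of $K$.
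\end{abstract}

\section{Introduction}

Let $K$ be an infinite compact subset of the real line. After an affine change of variable we may assume that $\{0,1\}\subset K\subset[0,1]$. The moment space of order $N$ is the convex body
\begin{equation}
\mathcal M_N(K)=\Big\{\Big(\int x\,d\eta,\dots,\int x^N d\eta\Big)^T\ \Big|\ \eta\mbox{ is a probability measure on }K\Big\}.
\end{equation}
Its geometry is a classical subject [see Karlin and Shapley (1953), Karlin and Studden (1966) or Krein and Nudelman (1977)]. Chang, Kemperman and Studden (1993) asked what a typical point of $\mathcal M_N([0,1])$ looks like, and proved a normal limit theorem for its first coordinates. Large deviations, spectral measures, unbounded intervals and non-uniform distributions have been treated since [see Gamboa and Lozada-Chang (2004), Gamboa and Rouault (2010), Dette and Nagel (2012) and Dette, Tomecki and Venker (2018)].

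Birke and Dette (2009) studied an object which depends on all coordinates, the orthogonal polynomial $P_{n,n}$ of degree $n$ belonging to a uniformly distributed point of $\mathcal M_{2n-1}([0,1])$. They showed that its roots have a density proportional to
\begin{equation}\label{jacobi}
\prod_{j<k}|x_j-x_k|^4 ,
\end{equation}
and they obtained the arcsine law by comparing these roots with those of the Chebyshev polynomial. A typical moment sequence on an interval therefore carries the statistics of symplectic random matrices. Their proof rests on the independence of the canonical moments and on the matrix model of Killip and Nenciu (2004). Neither is available when $K$ has gaps.

In this paper we determine how far these two phenomena extend to an arbitrary set $K$. Let $c$ be uniformly distributed on $\mathcal M_{2n-1}(K)$, and let $P_{1,n},\dots,P_{n,n}$ be its monic orthogonal polynomials. Almost surely, exactly one of the measures on $K$ with moments $c$ minimizes the moment of order $2n$. It is called the lower principal representation. Its atoms, the {\it nodes}, are the roots of a monic polynomial $Q_n$ of degree $2n$ which is nonnegative on $K$. For an interval $Q_n=P_{n,n}^2$. These objects are introduced in Section 2.

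In Section 3 we compute the distribution of the nodes and prove a local law. Let $f$ be $Q_n$ or one of the $P_{m,n}$, and let $T$ be the Chebyshev polynomial of $K$ of the same degree. Then for every $z$ in the upper half plane and every $u\ge0$,
\begin{equation}\label{intro}
\im z\;\Big|\frac{f'(z)}{f(z)}-\frac{T'(z)}{T(z)}\Big|\le C\log(2+M_n(z))+Cu
\end{equation}
with probability at least $1-3e^{-u}$. Here $M_n(z)\le 2n$ is a smoothed count of the roots of the Chebyshev polynomial of degree $2n$ within distance $\im z$ of $\re z$. The constant $C$ is absolute. The set $K$ may be a Cantor set, have capacity zero, or be countable. If one centers at the expectation, the logarithm can be omitted.

In Section 4 we show that the nodes near a point $\xi\in K$ can be rescaled to converge to the $\Sine$ process, the bulk limit of the symplectic ensembles, if and only if
\begin{equation}\label{nonporous}
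\operatorname{dist}(x,K)=o(|x-\xi|)\qquad\mbox{as } x\to\xi,\ x\in\R .
\end{equation}
One says that $K$ is {\it not porous} at $\xi$. This holds at every Lebesgue density point of $K$. The scale is determined by the Chebyshev polynomial, and at interior points of $K$ by the equilibrium density.

Local laws and bulk universality are known for $\beta$-ensembles with smooth potentials [see Bourgade, Erd\H os and Yau (2014), Bekerman, Figalli and Guionnet (2015) or Bourgade, Mody and Pain (2022)]. For $\beta=2$, general measures on compact sets were treated by Lubinsky (2008) and by Eichinger, Luki\'c and Simanek (2021). The closest analogue of our criterion is due to Eichinger, Luki\'c and Woracek (2024), who characterize sine kernel limits of Christoffel--Darboux kernels by tangent measures. In our problem no measure on $K$ is given, the nodes do not in general form a $\beta$-ensemble, and their density is discontinuous at the ends of every gap. The estimates come instead from the convexity of the moment space and from counting sign changes. To identify the limit we use a recent characterization of $\Sine$ by Bourgade and Huang (2026).

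\section{Principal representations and extremal polynomials}

Throughout, $n\ge2$, the letter $C$ denotes absolute constants, $\|\cdot\|_r$ is the $L^r$-norm of a random variable, and $\C_+$ is the upper half plane. Let $\Pi_d$ be the space of real polynomials of degree at most $d$, with $\Pi_{-1}=\{0\}$. Roots are counted with multiplicity. For a real polynomial $f\neq0$ let $N_f(x)$ be the number of its real roots in $(-\infty,x]$, and put $s_f=-f'/f$. We write $f\approx g$ if $|N_f-N_g|\le C$ on $\R$. If $f\approx g$ and both polynomials have only real roots, then
\begin{equation}\label{close}
|s_f(z)-s_g(z)|=\Big|\int\frac{N_f(t)-N_g(t)}{(t-z)^2}\,dt\Big|\le\frac{C}{\im z},\qquad z\in\C_+ .
\end{equation}
In this case $|f/g|$ varies by at most a factor $C$ on the disc $D_z=\{\zeta:|\zeta-z|\le\frac12\im z\}$.

We say that $f$ {\it alternates} at $t_0<\dots<t_d$ if the numbers $(-1)^jf(t_j)$ are all nonnegative or all nonpositive. The next lemma is a standard device in the theory of Chebyshev systems.

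\begin{lemma}\label{alt}
Let $0\ne f\in\Pi_{d+l}$ alternate at $t_0<\dots<t_d$, and put $V(x)=\prod_j(x-t_j)$. Then $f$ has at least $k-j$ roots in $[t_j,t_k]$ for all $j\le k$. It has at most $l$ non-real roots, and $|N_f-N_V|\le l+1$.
\end{lemma}

\begin{proof}
For the first assertion it suffices to take $j=0$ and $k=d$. Let $g$ be the monic factor of $f$ formed from its roots in $[t_0,t_d]$. Then $g$ also alternates. If $\deg g<d$, the divided difference $\sum_j g(t_j)/V'(t_j)$ vanishes. Its terms have a common sign, so $g$ vanishes at $d+1$ points, which is impossible.

In particular $f$ has at least $d$ real roots. For $t_j\le x<t_{j+1}$ the first assertion, applied on both sides of $x$, gives $j\le N_f(x)\le (d+l)-(d-j-1)$, while $N_V(x)=j+1$. The cases $x<t_0$ and $x\ge t_d$ follow in the same way.
\end{proof}

Thus two nonzero polynomials in $\Pi_{d+C}$ which alternate at the same $d+1$ points satisfy $f\approx g$. We also need the following fact.
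\begin{itemize}
\item[(S)] A nonzero signed measure with finite support which annihilates $\Pi_{d-1}$ has atoms $t_0<\dots<t_d$ of alternating sign.
\end{itemize}
Indeed, otherwise some polynomial in $\Pi_{d-1}$ would have the sign of the measure at every atom.

\medskip
The Chebyshev polynomial $T_d$ of $K$ is the monic polynomial of degree $d$ with least maximum modulus on $K$, rescaled so that $\max_K|T_d|=1$. By the alternation theorem it takes the values $\pm1$ alternately at $d+1$ points of $K$, its {\it extremal points}. Define
\begin{equation}\label{G}
G_d(z)=\frac1\pi\int_0^\pi\log|2T_d(z)-2\cos\theta|\,d\theta=\log\Big|T_d(z)+\sqrt{T_d(z)^2-1}\Big| ,
\end{equation}
where the square root is chosen so that $G_d\ge0$. By Lemma \ref{alt}, all roots of $T_d-\cos\theta$ lie in $[0,1]$, and $T_d-\cos\theta\approx T_d$. Hence $G_d$ is continuous on $\C$, vanishes on $K$, is positive and harmonic off $[0,1]$, and $G_d(x+\ii y)$ is strictly increasing in $|y|$. Moreover
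\begin{equation}\label{GT}
|T_d|\le e^{G_d},\qquad |s_{T_d}(z)+2\partial_zG_d(z)|\le C/\im z\quad(z\in\C_+).
\end{equation}

Suppose that $K$ has positive capacity, with Green function $g_K$ and equilibrium measure $\omega_K$. The function $g_K-G_d/d$ is harmonic off $[0,1]$ and nonnegative by the maximum principle. Its value at infinity tends to $0$ by the Fekete--Szeg\H o theorem [see Ransford (1995), Section 5.5]. Harnack's inequality gives
\begin{equation}\label{green}
0\le G_d/d\le g_K,\qquad G_d/d\to g_K\ \mbox{ locally uniformly off }[0,1].
\end{equation}
By (\ref{GT}), the empirical distribution of the roots of $T_d$ then converges weakly to $\omega_K$.

\medskip
It is convenient to replace the moment space by the cone $\mathcal C$ of all functionals $\LL(p)=\int p\,d\mu$ on $\Pi_{2n-1}$, where $\mu$ is a finite positive measure on $K$. This cone is closed, and it is dual to
$$\Pi^+=\{p\in\Pi_{2n-1}: p\ge0\mbox{ on }K\}.$$
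For $x\in[0,1]$ put
\begin{equation}
a(x)=\max(K\cap[0,x]),\quad b(x)=\min(K\cap[x,1]),\quad q_x(z)=(z-a(x))(z-b(x)).
\end{equation}
Then $q_x\ge0$ on $K$. Let $\varepsilon_x$ be the probability measure on $\{a(x),b(x)\}$ with mean $x$. Let $K_0$ be the countable set consisting of $0$, $1$ and the endpoints of the gaps of $K$. Writing $a_j=a(x_j)$ and $b_j=b(x_j)$, we define for $x\in[0,1]^n$
\begin{equation}\label{Delta}
\Delta_n(x)=\prod_{1\le j<k\le n}(a_k-a_j)_+(a_k-b_j)_+(b_k-a_j)_+(b_k-b_j)_+ .
\end{equation}
This function vanishes unless $x_1<\dots<x_n$, and then it equals $\prod_{j<k}q_{x_j}(a_k)q_{x_j}(b_k)$. Let $\Omega$ be the set of $(x,w)\in[0,1]^n\times(0,\infty)^n$ with $\Delta_n(x)>0$ and $x_j\notin K_0$ for all $j$.

The structure of the support in the next lemma is classical [see Karlin and Studden (1966) and Krein and Nudelman (1977); for finite sets it is the evenness condition of Gale (1963)]. For an interval the Jacobian goes back to Karlin and Shapley (1953).

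\begin{lemma}\label{principal}
Let $\Phi(x,w)\in\mathcal C$ be the functional of the measure $\mu=\sum_{j=1}^nw_j\varepsilon_{x_j}$. The map $\Phi$ is locally Lipschitz and is injective on $\Omega$, and $\mathcal C\setminus\Phi(\Omega)$ is a Lebesgue null set. For $x_1\le\dots\le x_n$ its Jacobian equals $\Delta_n(x)\prod_jw_j$ almost everywhere. If $(x,w)\in\Omega$, then $\mu$ is the unique minimizer of $\int t^{2n}d\mu$ among the measures on $K$ representing $\Phi(x,w)$.
\end{lemma}

\begin{proof}
For a polynomial $p$, the function $x\mapsto\int p\,d\varepsilon_x$ agrees with $p$ on $K$ and is affine on every gap. It is Lipschitz, and its derivative is almost everywhere the divided difference $p[a(x),b(x)]$. Since $\int p\,d\varepsilon_x=p(a(x))+(x-a(x))\,p[a(x),b(x)]$, the Jacobian is $\prod_jw_j$ times the modulus of the determinant of the functionals $p\mapsto p(a_j)$ and $p\mapsto p[a_j,b_j]$ in the monomial basis. By Vandermonde's formula this modulus is $\Delta_n(x)$.

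Suppose that two points of $\Omega$ have the same image but different measures. By (S), one of the measures has $n+1$ atoms which are separated from each other by points of $K$. Each set $\{a_j,b_j\}$ contains at most one of them, a contradiction. The measure in turn determines $(x,w)$: the intervals $[a_j,b_j]$ are disjoint, each atom outside $K_0$ is one of the $x_j$, and the atoms in $K_0$ are paired off from left to right.

Next let $\LL$ be an interior point of $\mathcal C$, and let $\mu$ be a representing measure with minimal moment of order $2n$. This minimum is a convex, positively homogeneous function of $\LL$. A subgradient yields a monic polynomial $Q$ of degree $2n$ with $Q\ge0$ on $K$ and $\int Q\,d\mu=0$. Let $y_1\le\dots\le y_{2k}$ be its real roots. As $Q<0$ on $(y_{2j-1},y_{2j})$, this interval does not meet $K$. Hence $\mu$ is a sum of at most $n$ measures of the form $w\varepsilon_x$. So $\LL=\Phi(x,w)$ for some $x_1\le\dots\le x_n$ and $w_j\ge0$. By the area formula, the parameters of this kind outside $\Omega$ have a null set as their image.

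Finally, for $(x,w)\in\Omega$ the monic polynomial
\begin{equation}\label{Q}
Q_n=\prod_{j=1}^n q_{x_j}
\end{equation}
is nonnegative on $K$ and $\int Q_nd\mu=0$. Thus $\mu$ is a minimizer. Any minimizer is carried by the at most $2n$ distinct roots of $Q_n$, and therefore equals $\mu$.
\end{proof}

For almost every $\LL\in\mathcal C$ we have now defined the lower principal representation $\mu$ and the polynomial $Q_n$. It has a double root at each $x_j\in K$, and simple roots at both ends of each gap which contains an $x_j$. For $m\le n$ let $P_{m,n}$ be the monic polynomial of degree $m$ with $\LL(P_{m,n}\,p)=0$ for all $p\in\Pi_{m-1}$. Its roots are simple, lie in $[0,1]$, and carry the Gauss quadrature $\mu_m$, a positive measure which represents $\LL$ on $\Pi_{2m-1}$.

We treat both kinds of polynomials together, with the notation
\begin{equation}\label{cases}
\begin{array}{lllll}
\mbox{(Q)}& f=Q_n,& d=2n-1,&\kappa=1,&\mathcal F=\Pi^+;\\[2pt]
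\mbox{(P)}& f=P_{m,n},& d=m-1,&\kappa=2,&\mathcal F=\Pi_{m-1}\quad(2\le m\le n).
\end{array}
\end{equation}
In both cases $\deg f=d+1$, $\mathcal F\subset\Pi_d$, and $p^\kappa\in\Pi^+$ for $p\in\mathcal F$. For $\LL$ in the interior of $\mathcal C$ and $z\in\C_+$ define
\begin{equation}\label{Lambda}
\Lambda(z)=\max\{|p(z)|: p\in\mathcal F,\ \LL(p^\kappa)=1\}.
\end{equation}

\begin{lemma}\label{extremal}
Let $\LL\in\Phi(\Omega)$ be an interior point of $\mathcal C$. Every maximizer $p$ in (\ref{Lambda}) has only real roots, and $p\approx f$.
\end{lemma}

\begin{proof}
It suffices to find $d$ points at which both $p$ and $f$ alternate. Lemma \ref{alt} then gives $p\approx f$. It also shows that the real polynomial $p$ has at most one non-real root, hence none. Put $\LL_z(g)=\re\,(g(z)/p(z))$.

In case (Q), extremality gives $\LL_z\le\LL$ on $\Pi^+$, with equality at $p$. Thus $\LL-\LL_z$ is represented by a positive measure $\mu'$ on the roots of $p$ in $K$. The measure $|t-z|^2(\mu-\mu')(dt)$ is nonzero and annihilates $\Pi_{d-2}$. By (S) there are $d$ points of $K$ which are alternately roots of $Q_n$ and of $p$. Both polynomials are nonnegative on $K$, so both alternate at these points.

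In case (P), the Lagrange condition reads $\LL(pg)=\LL_z(g)$ for $g\in\Pi_d$. Hence the nonzero measure $|t-z|^2p(t)\mu_m(dt)$ annihilates $\Pi_{d-2}$. By (S), $p$ alternates at $d$ of the roots of $f$, and so, trivially, does $f$.
\end{proof}

\section{Distribution of the roots for an arbitrary compact set}

From now on $\LL$ is random, with density proportional to $e^{-\LL(1)}$ on $\mathcal C$. In polar coordinates one sees that the moment vector of $\LL/\LL(1)$ is uniformly distributed on $\mathcal M_{2n-1}(K)$. The polynomials $Q_n$ and $P_{m,n}$ do not change when $\LL$ is multiplied by a positive number, so they are the random polynomials of the Introduction. We write $\LL=\Phi(X,W)$ with $X=(X_{1,n},\dots,X_{n,n})$ and $W=(W_1,\dots,W_n)$.

\begin{theorem}\label{density}
The roots of $Q_n$ are $a(X_{1,n}),b(X_{1,n}),\dots,a(X_{n,n}),b(X_{n,n})$, where $X$ has a Lebesgue density on $[0,1]^n$ proportional to the function $\Delta_n$ in (\ref{Delta}). The weights $W_1,\dots,W_n$ are independent of each other and of $X$, and have density $we^{-w}$ on $(0,\infty)$.
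\end{theorem}

\begin{proof}
Change variables by Lemma \ref{principal}, and note that $\LL(1)=\sum_jW_j$.
\end{proof}

For $K=[0,1]$ this is the density (\ref{jacobi}). Where $K$ is an arithmetic progression, the interaction is that of the discrete ensembles of Borodin, Gorin and Guionnet (2017) with parameter $\theta=2$.

To locate the roots we use one more exact distribution. For $t\in K$ let
$$\lambda(t)=\max\{v\ge0:\LL-v\delta_t\in\mathcal C\}$$
be the largest mass that a representing measure can place at $t$. The event $\{\lambda(t)\ge v\}$ is the translate $v\delta_t+\mathcal C$ of the cone. Consequently
\begin{equation}\label{exp}
\Prob(\lambda(t)\ge v)=e^{-v},\qquad\mbox{and}\qquad p(t)\le\LL(p)/\lambda(t)\quad\mbox{for all }p\in\Pi^+ .
\end{equation}
The local number of Chebyshev roots is measured by
\begin{equation}
M_n(z)=\im z\,\im s_{T_{2n}}(z)=\sum_{T_{2n}(t)=0}\frac{(\im z)^2}{|t-z|^2}\le 2n .
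\end{equation}

\begin{theorem}\label{local}
There is an absolute constant $C$ with the following property. Let $K$ be any infinite compact subset of $\R$, let $f$ be one of the polynomials $Q_n,P_{1,n},\dots,P_{n,n}$, and let $T$ be the Chebyshev polynomial of $K$ of the same degree. Then for all $z\in\C_+$ and $u\ge0$,
$$
\Prob\Big(\im z\,|s_f(z)-s_T(z)|>C\log(2+M_n(z))+Cu\Big)\le3e^{-u}.
$$
\end{theorem}

\begin{proof}
The case $f=P_{1,n}$ is trivial, so we use the notation (\ref{cases}), with $T=T_{d+1}$. All objects are covariant under increasing affine maps. We may therefore drop the normalization of $K$ and assume that $z=\ii$. Put $h(t)=1/(1+t^2)$ and $M=M_n(\ii)$.

\smallskip
{\it Step 1: a deterministic comparison polynomial.} Let $h_-=0$ in case (Q) and $h_-=-h$ in case (P). Among the polynomials $S\in\Pi_d$ with $h_-\le S\le h$ on $K$, choose one whose coefficient of $t^d$ is maximal. This is an oscillating polynomial of the kind studied by Karlin (1963). It touches $h$ and $h_-$ alternately at points $t_0<\dots<t_d$ of $K$. Otherwise some element of $\Pi_{d-1}$ would be negative on the upper contact set and positive on the lower one. Adding a small multiple of it to $S$ would remove all contacts, and the coefficient of $t^d$ could then be increased. In particular $S\in\mathcal F$ is nonzero, alternates at the $t_j$, and has only real roots.

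Put $\tilde S=2(1+t^2)S-1$ in case (Q) and $\tilde S=(1+t^2)S$ in case (P). Then $\tilde S\in\Pi_{d+2}$, $|\tilde S|\le1$ on $K$, and $\tilde S$ takes the values $\pm1$ alternately at the $t_j$. For any $k\ge 1$, one of the polynomials $\tilde S\pm T_k$ is nonzero. It alternates both at the $t_j$ and at the extremal points of $T_k$. For $k=d+1$, Lemma \ref{alt} gives $S\approx\tilde S\pm T\approx T$. For $k=2n$ it gives $\tilde S\pm T_{2n}\approx T_{2n}$. By its first assertion, the number of points $t_j$ in any interval then exceeds the number of roots of $T_{2n}$ there by at most $C$. The superlevel sets of $h$ are intervals, and we obtain
\begin{equation}\label{ST}
S\approx T,\qquad \sum_{j=0}^dh(t_j)\le M+C.
\end{equation}

{\it Step 2: comparison with the random extremal polynomial.} Let $p$ be a maximizer for $\Lambda(\ii)$. By Lemma \ref{extremal}, the function $R=p/S$ is holomorphic and has no zeros in $\C_+$. Define
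$$A=\int h\,d\mu,\qquad B=\max_j\frac{h(t_j)}{\lambda(t_j)} ,$$
where $\mu$ is the lower principal representation. Since $S^\kappa\le h$ on $K$, we have $\LL(S^\kappa)\le A$. The extremality of $p$ gives
\begin{equation}\label{Rlow}
|R(\ii)|\ge A^{-1/\kappa}.
\end{equation}
On the other hand (\ref{exp}), applied to $p^\kappa$, shows that $|p(t_j)|\le B^{1/\kappa}(1+t_j^2)$. Hence
$$g=2B^{1/\kappa}(1+t^2)^2S-p\in\Pi_{d+4}$$
is positive at those $t_j$ where $S=h$, and nonpositive at those where $S=h_-$. In case (Q) the latter holds because $p\ge0$ on $K$. By Lemma \ref{alt} we can write $g=g_0g_1$, where $g_0\approx S$ has only real roots and $\deg g_1\le4$.

Let $D$ and $D'$ be the closed discs about $\ii$ of radii $1/2$ and $1/4$. The function $|g_0/S|$ varies by at most a factor $C$ on $D$, and $\sup_D|g_1|\le C\sup_{D'}|g_1|$. Thus $\sup_D|g/S|\le C\sup_{D'}|g/S|$. As $|R+g/S|\le CB^{1/\kappa}$ on $D$, it follows that
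\begin{equation}\label{doubling}
\sup_D|R|\le C\max\Big\{\sup_{D'}|R|,\ B^{1/\kappa}\Big\}.
\end{equation}
Consider the nonnegative harmonic function $\phi=\log(\sup_D|R|)-\log|R|$ on $D$. If the first entry of the maximum in (\ref{doubling}) is the larger one, then $\phi\le C$ at some point of $D'$, and Harnack's inequality gives $\phi(\ii)\le C$. Otherwise (\ref{Rlow}) gives $\phi(\ii)\le C+\log^+(AB)$. The gradient estimate for nonnegative harmonic functions yields
$$|s_p(\ii)-s_S(\ii)|=|\nabla\phi(\ii)|\le4\phi(\ii).$$
Since $p\approx f$ and $S\approx T$, we conclude from (\ref{close}) that
\begin{equation}\label{AB}
|s_f(\ii)-s_T(\ii)|\le C+4\log^+(AB).
\end{equation}

{\it Step 3: the sizes of $A$ and $B$.} By (\ref{exp}), $\Prob(\lambda(t_j)<v)\le v$. A union bound and (\ref{ST}) give
$$\Prob\big(B>e^u(M+C)\big)\le e^{-u}.$$
Put $Z=|s_{Q_n}(\ii)-s_{T_{2n}}(\ii)|$, which is a function of $X$. By Theorem \ref{density},
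$$\E[A\mid X]\le2\sum_{Q_n(t)=0}h(t)=2\im s_{Q_n}(\ii)\le2(M+Z),$$
so that $\Prob(A>2e^u(M+Z))\le e^{-u}$. In case (Q), outside these two events, (\ref{AB}) reads
$$Z\le C+8u+4\log(2+M)+4\log(2+M+Z).$$
This implies $Z\le C\log(2+M)+Cu$, which is the assertion for $Q_n$. It also implies $\log^+A\le C\log(2+M)+Cu$. In case (P) we exclude in addition the event on which the corresponding variable $B$ is large, and apply (\ref{AB}) once more.
\end{proof}

The following consequence extends the arcsine law of Birke and Dette (2009) to arbitrary sets, with a rate for the distance to the Chebyshev roots.

\begin{corollary}
Let $(f,T)$ be $(Q_n,T_{2n})$ or $(P_{n,n},T_n)$, and let $F_n$ and $F_n^0$ be the empirical distribution functions of the roots of $f$ and $T$. Then
$$\int_0^1|F_n(x)-F^0_n(x)|\,dx=O\Big(\frac{\log^2n}{n}\Big)\qquad\mbox{a.s.}$$
If $K$ has positive capacity, then $F_n$ converges weakly to the equilibrium distribution $\omega_K$ almost surely.
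\end{corollary}

\begin{proof}
Let $H=N_f-N_T$, and let $U(x,y)$ be its Poisson integral. Then $|U(x,n)|\le1$ and $\pi|\partial_yU(x,y)|\le|s_f-s_T|(x+\ii y)$. Integrating over $1/n\le y\le n$, we obtain from Theorem \ref{local} that
$$\|U(x,1/n)\|_r\le C(r+\log n)\log n,\qquad r\ge1 .$$
Since $H$ is a sum of at most $4n$ unit steps, $\int_0^1|H(x)-U(x,1/n)|\,dx\le C\log n$. Markov's inequality with $r=2\log n$ shows that $\int_0^1|H|\,dx\le C\log^2n$ with probability at least $1-n^{-2}$. Now apply the Borel--Cantelli lemma and (\ref{green}).
\end{proof}

The fluctuations about the mean contain no logarithm. They have the order found by Bourgade, Mody and Pain (2022) for $\beta$-ensembles with analytic potentials. Here the bound follows from the convexity of the moment space.

\begin{theorem}\label{fluct}
For every infinite compact set $K\subset\R$, every $f\in\{Q_n,P_{1,n},\dots,P_{n,n}\}$, all $z\in\C_+$ and all $r\ge1$,
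$$\|s_f(z)-\E s_f(z)\|_r\le\frac{Cr}{\im z},$$
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Again $f=P_{1,n}$ is trivial. Let $\zeta\in D_z$, and let $p$ be a maximizer for $\Lambda(z)$. By Lemma \ref{extremal},
$$\Lambda(\zeta)\ge|p(\zeta)|\ge C^{-1}\Lambda(z)\,|f(\zeta)/f(z)| .$$
The same argument with a maximizer for $\Lambda(\zeta)$ gives the reverse inequality, so
\begin{equation}\label{fLambda}
\Big|\log\frac{|f(\zeta)|}{|f(z)|}-\log\frac{\Lambda(\zeta)}{\Lambda(z)}\Big|\le C .
\end{equation}
The variable $Y=\Lambda(\zeta)^{-\kappa}=\min\{\LL(p^\kappa):p\in\mathcal F,\ |p(\zeta)|=1\}$ is a positive concave function of $\LL$, and $\LL$ has a log-concave density. Marginals of log-concave functions are log-concave [see Pr\'ekopa (1973)]. Hence $v\mapsto\Prob(Y\ge v)$ is log-concave, and it equals $1$ at $v=0$. If $v_0$ is a median of $Y$, it follows that
$$\Prob(Y\ge\theta v_0)\ge2^{-\theta}\quad(0\le\theta\le1),\qquad\Prob(Y\ge2\theta v_0)\le2^{-\theta}\quad(\theta\ge1).$$
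Therefore $\Prob(|\log(Y/v_0)|>u)\le Ce^{-u}$. By (\ref{fLambda}), the variable $\log|f(\zeta)/f(z)|$ differs from its mean by at most $Cr$ in $L^r$. The assertion now follows from the formula
$$s_f(z)=-\frac1{\pi\rho}\int_0^{2\pi}e^{-\ii\theta}\log\frac{|f(z+\rho e^{\ii\theta})|}{|f(z)|}\,d\theta,\qquad\rho=\tfrac12\im z ,$$
and Minkowski's inequality.
\end{proof}

\section{Asymptotic local distribution of the nodes}

Fix $\xi\in K$. For $\sigma>0$ consider the random measure
\begin{equation}
\Xi_n^{\sigma}=\frac12\sum_{Q_n(t)=0}\delta_{\sigma(t-\xi)} .
\end{equation}
A double root has mass one, so for an interval this is the rescaled point process of the roots of $P_{n,n}$. The function $y\mapsto G_{2n}(\xi+\ii y)$ increases from $0$ to $\infty$, and we define the scale $\tau_n$ by
\begin{equation}\label{tau}
G_{2n}(\xi+\ii/\tau_n)=2 .
\end{equation}

The $\Sine$ process is the bulk limit of the Gaussian symplectic ensemble [see Valk\'o and Vir\'ag (2009)]. We normalize it to have intensity $1/\pi$. Recall that a Nevanlinna function has the form
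\begin{equation}\label{nev}
s(z)=\alpha+\gamma z+\int\Big(\frac1{x-z}-\frac{x}{1+x^2}\Big)\Xi(dx),\qquad z\in\C\setminus\R,
\end{equation}
with $\alpha\in\R$, $\gamma\ge0$ and a positive measure $\Xi$ which integrates $1/(1+x^2)$. We use the case $\beta=4$ of Theorem 1.5 in Bourgade and Huang (2026), which reads as follows.

\medskip\noindent
{\it Let $s$ be a random Nevanlinna function such that $\Xi$ is integer valued and $s(z)$ has moments of all orders. Suppose that for all $l\ge1$ and $z_1,\dots,z_l\in\C\setminus\R$,
\begin{equation}\label{loop}
\E\Big[\Big(s(z_1)^2+1-\frac{s'(z_1)}2\Big)\prod_{j=2}^ls(z_j)\Big]
+\frac12\sum_{j=2}^l\E\Big[\partial_{z_j}\Big(\frac{s(z_1)-s(z_j)}{z_1-z_j}\Big)\prod_{k\ne1,j}s(z_k)\Big]=0 ,
\end{equation}
where the difference quotient is extended holomorphically to $z_j=z_1$. Then $\Xi$ is the $\Sine$ process.}

\begin{theorem}\label{sine}
Let $K\subset\R$ be an infinite compact set and $\xi\in K$. The following statements are equivalent, where convergence is in distribution for the vague topology.
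\begin{itemize}
\item[(i)] $K$ is not porous at $\xi$, that is, (\ref{nonporous}) holds.
\item[(ii)] $\Xi_n^{\tau_n}$ converges to the $\Sine$ process.
\item[(iii)] $\Xi_n^{\sigma_n}$ converges to the $\Sine$ process for some deterministic sequence $\sigma_n\to\infty$.
\end{itemize}
If $\xi$ is an interior point of $K$, then $\tau_n/n\to\pi\omega_K'(\xi)$, where $\omega_K'$ is the density of the equilibrium measure.
\end{theorem}

\begin{proof}
By Harnack's inequality and the monotonicity of $G_{2n}(x+\ii y)$ in $|y|$, a bound for $G_{2n}$ at one point of $\C_+$ gives locally uniform bounds for $G_{2n}$ on all of $\C$. By (\ref{GT}) it gives such bounds for $T_{2n}$ as well. If $\tau_n$ had a bounded subsequence, then $T_{2n}'$ would be bounded on $[0,1]$ along it. But the variation of $T_{2n}$ on $[0,1]$ is at least $4n$. Hence $\tau_n\to\infty$, and (ii) implies (iii).

If $\xi$ is an interior point of $K$, then $G_{2n}/(2n)$ and $g_K$ vanish on an interval around $\xi$. Their odd reflections are harmonic in a disc about $\xi$, and by (\ref{green}) they converge there together with their derivatives. Therefore
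$$\frac{\tau_n}{n}=\tau_n\,\frac{G_{2n}(\xi+\ii/\tau_n)}{2n}\longrightarrow\partial_yg_K(\xi+\ii0)=\pi\omega_K'(\xi).$$

In Steps 1--4 we prove that (i) implies (ii). In these steps we replace the variable $t$ by $\tau_n(t-\xi)$ and keep the notation for all rescaled objects. By (i) we then have
\begin{equation}\label{dense}
a(x)\to x,\quad b(x)\to x\qquad\mbox{locally uniformly on $\R$, as }n\to\infty .
\end{equation}

{\it Step 1: the Chebyshev polynomial.} Since $G_{2n}(\ii)=2$, the polynomials $T_{2n}$ form a normal family on $\C$. By (\ref{dense}), every limit maps $\R$ into $[-1,1]$. By (\ref{G}), every limit of $G_{2n}$ is therefore continuous, vanishes on $\R$, and is nonnegative and harmonic in $\C_+$. It must be a multiple of $\im z$ there. Thus $G_{2n}(z)\to2\im z$ and $-2\partial_zG_{2n}\to2\ii$ in $\C_+$.

Let $s_n=\frac12s_{Q_n}$, the Stieltjes transform of $\Xi_n^{\tau_n}$. From (\ref{GT}) we get $\limsup_nM_n(z)\le2\im z+C$. Together with Theorem \ref{local}, (\ref{GT}) now gives
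\begin{equation}\label{limlaw}
\limsup_{n\to\infty}\|s_n(z)-\ii\|_r\le\frac{Cr\log(2+\im z)}{\im z},\qquad z\in\C_+,\ r\ge1 .
\end{equation}

{\it Step 2: subsequential limits.} The Nevanlinna functions with a given bound on $|s(\ii)|$ form a compact set for locally uniform convergence in $\C_+$. So $(s_n)$ is tight. It suffices to identify the limit along an arbitrary subsequence which converges in distribution. By Skorokhod's theorem we may realize the vectors $X$ on one probability space so that $s_n\to s$ almost surely along this subsequence. Then $\Xi_n^{\tau_n}$ converges vaguely to the measure $\Xi$ in the representation (\ref{nev}) of $s$.

By (\ref{dense}), the measures $\sum_j\delta_{X_{j,n}}$ have the same vague limit, so $\Xi$ is integer valued. By Fatou's lemma, $\|s(z)-\ii\|_r$ obeys the bound in (\ref{limlaw}). In particular $s(z)$ has moments of all orders, and $\gamma=\lim_{y\to\infty}s(\ii y)/(\ii y)=0$.

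\smallskip
{\it Step 3: conditional distributions.} We derive equations of Dobrushin--Lanford--Ruelle type for the limit [compare Dereudre, Hardy, Lebl\'e and Ma\"\i da (2021)]. Let $I=(-\ell,\ell)$, where $\ell$ is such that $\Xi(\{\pm\ell\})=0$ almost surely. This excludes only countably many values. Put
$$Q^o_n=\prod_{X_{j,n}\notin I}q_{X_{j,n}},\qquad s_n^o=\tfrac12s_{Q_n^o},\qquad s^o(z)=s(z)-\int_I\frac{\Xi(dx)}{x-z}.$$
Condition on the points $X_{j,n}$ outside $I$, and let $\nu$ be the number of the remaining points. By Theorem \ref{density}, these points, taken in random order, have a density on $I^\nu$ proportional to
\begin{equation}\label{cond}
\prod_{1\le j<k\le\nu}q_{x_j}(a_k)\,q_{x_j}(b_k)\ \prod_{j=1}^\nu Q_n^o(a_j)\,Q_n^o(b_j).
\end{equation}
Almost surely, $\nu=\Xi(I)$ for large $n$, the points in $I$ converge to the atoms of $\Xi$ in $I$, and there is a complex neighbourhood of $\bar I$ which contains no root of $Q_n^o$ for large $n$. On a smaller neighbourhood $|s_n^o(z)-s_n^o(\ii)|$ is at most a fixed multiple of $\im s_n(\ii)$. By Vitali's theorem $s_n^o\to s^o$ uniformly near $\bar I$. Since $Q_n^o(x)=Q_n^o(0)\exp(-2\int_0^xs_n^o)$, it follows from (\ref{dense}) that the normalized densities (\ref{cond}) converge uniformly to the density proportional to
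\begin{equation}\label{dlr}
\prod_{1\le j<k\le\nu}|x_j-x_k|^4\ \prod_{j=1}^\nu\exp\Big(-4\int_0^{x_j}s^o(t)\,dt\Big).
\end{equation}
Test against bounded continuous functions of $(s_n^o,\nu)$ and of the points in $I$, and let $n\to\infty$. This shows that (\ref{dlr}) is the conditional density of the atoms of $\Xi$ in $I$, given $s^o$ and $\Xi(I)=\nu$. In particular, all atoms of $\Xi$ have mass one.

\smallskip
{\it Step 4: the equations (\ref{loop}).} Below, sums over $x$ run over the atoms of $\Xi$. Let $s^*(x)$ be the constant term in the Laurent expansion of $s$ at $x$. The logarithmic derivative of (\ref{dlr}) with respect to $x_j$ is $-4s^*(x_j)$. Put $F=\prod_{j=2}^ls(z_j)$ and $F_j=\prod_{k\neq1,j}s(z_k)$. For a smooth function $\varphi$ with compact support in $I$, integration by parts in (\ref{dlr}) shows that
\begin{equation}\label{ibp}
F\sum_x\big(\varphi'(x)-4\varphi(x)s^*(x)\big)-\sum_{j=2}^lF_j\sum_x\frac{\varphi(x)}{(x-z_j)^2}
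\end{equation}
has conditional expectation zero.

The meromorphic function $\Psi=s^2+1-s'$ has only simple poles, with principal parts $2s^*(x)/(x-z)$. By Step 2, Cauchy's estimate for $s'$ and the symmetry $s(\bar z)=\overline{s(z)}$,
\begin{equation}\label{Psi}
\|\Psi(z)\|_r\le Cr^2\log^2(2+|y|)\,\big(|y|^{-1}+|y|^{-2}\big),\qquad y=\im z\ne0 .
\end{equation}
Fix a smooth, compactly supported function $\theta$ on $\R$ which equals $1$ near $0$. Put
$$\Theta(t+\ii y)=\big(\theta(t)+\ii y\theta'(t)-\tfrac12y^2\theta''(t)\big)\theta(y),\qquad\Theta_\rho(z)=\Theta(z/\rho).$$
Then $\bar\partial\Theta_\rho=O(y^2\rho^{-3})$, and this function is supported where $|z|$ is comparable to $\rho$. Let $\varphi(x)=\Theta_\rho(x)/(x-z_1)$. For large $\rho$ the Cauchy--Pompeiu formula gives
\begin{equation}\label{pomp}
2\sum_x\varphi(x)s^*(x)=\Psi(z_1)+\frac1\pi\int_\C\frac{\Psi(z)\,\bar\partial\Theta_\rho(z)}{z-z_1}\,d^2z .
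\end{equation}
By (\ref{Psi}), the $L^r$-norm of the integral is $O(\rho^{-1}\log^2\rho)$.

The functions $|\varphi'(x)|$ and $|\varphi(x)|/|x-z_j|^2$ are $O(1/(1+x^2))$, uniformly in $\rho\ge1$. Moreover, $\sum_x1/(1+x^2)=\im s(\ii)$ has moments of all orders. So (\ref{ibp}) is integrable. Choosing $I$ to contain the support of $\varphi$, we see that its expectation is zero. Let $\rho\to\infty$. Since $\gamma=0$, we have $\sum_x\varphi'(x)\to-s'(z_1)$ and
$$\sum_x\frac{\varphi(x)}{(x-z_j)^2}\longrightarrow\sum_x\frac1{(x-z_1)(x-z_j)^2}=\partial_{z_j}\Big(\frac{s(z_1)-s(z_j)}{z_1-z_j}\Big).$$
By (\ref{pomp}) and dominated convergence,
$$\E\big[F\,\big(s'(z_1)+2\Psi(z_1)\big)\big]+\sum_{j=2}^l\E\Big[F_j\,\partial_{z_j}\Big(\frac{s(z_1)-s(z_j)}{z_1-z_j}\Big)\Big]=0 .$$
This is (\ref{loop}) multiplied by $2$. Hence $\Xi$ is the $\Sine$ process, and (ii) follows.

\smallskip
{\it Step 5: (iii) implies (i).} We return to the original variable, and first compare the orders $n$ and $n+1$. The kernel $(v-t)_+$ is totally positive of order two, and the functions $a$ and $b$ are nondecreasing. Hence the density (\ref{Delta}) satisfies
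$$\Delta_n(x\vee x')\,\Delta_n(x\wedge x')\ge\Delta_n(x)\,\Delta_n(x').$$
Under such a density, increasing functions are nonnegatively correlated [see Karlin and Rinott (1980)].

Given $X_{n+1,n+1}$, the density of $(X_{1,n+1},\dots,X_{n,n+1})$ is $\Delta_n$ times a decreasing function. Given $X_{1,n+1}$, the density of $(X_{2,n+1},\dots,X_{n+1,n+1})$ is $\Delta_n$ times an increasing function. In the stochastic order on $\R^n$ we therefore have
$$(X_{j,n+1})_{j\le n}\ \preceq\ (X_{j,n})_{j\le n}\ \preceq\ (X_{j+1,n+1})_{j\le n}.$$
Put $\mathcal N_n(t)=\#\{j:X_{j,n}\le t\}$. By the first relation and Strassen's theorem there is a coupling with $\mathcal N_{n+1}(t)\ge\mathcal N_n(t)$ for all $t$. By the second relation, $\E[\mathcal N_{n+1}(t)-\mathcal N_n(t)]\le1$. Thus, for every interval $J=(t',t]$,
\begin{equation}\label{couple}
\#\{j:X_{j,n+1}\in J\}\le\#\{j:X_{j,n}\in J\}+Y_J,\qquad\mbox{where }Y_J\ge0,\ \E Y_J\le1 .
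\end{equation}
The intervals $[a(X_{j,n}),b(X_{j,n})]$ are disjoint. So $\#\{j:X_{j,n}\in J\}$ differs by at most $2$ from half the number of roots of $Q_n$ in $J$.

Assume (iii), and suppose that $\sigma_{n+1}/\sigma_n\to\infty$ along a subsequence. Let $J$ have center $\xi$ and length $(\sigma_n\sigma_{n+1})^{-1/2}$. Along the subsequence the number of roots of $Q_n$ in $J$ is tight. The number of roots of $Q_{n+1}$ in $J$ tends to infinity in probability, because $\Sine$ has infinitely many points. This contradicts (\ref{couple}). Hence $\sigma_{n+1}/\sigma_n$ is bounded above.

The $\Sine$ process charges every nonempty open interval with positive probability, and $\Xi_n^{\sigma_n}$ is carried by $\sigma_n(K-\xi)$. Therefore $\operatorname{dist}(v,\sigma_n(K-\xi))\to0$, locally uniformly in $v\in\R$. For $x\ne\xi$ close to $\xi$, let $n$ be the largest index with $\sigma_n|x-\xi|\le1$. As $x\to\xi$ we have $n\to\infty$, and $\sigma_n|x-\xi|>\sigma_n/\sigma_{n+1}$ stays bounded away from zero. Consequently $\operatorname{dist}(x,K)=o(1/\sigma_n)=o(|x-\xi|)$, which is (i).
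\end{proof}

By Lebesgue's density theorem, the $\Sine$ limit holds at almost every point of $K$, even if $K$ is nowhere dense. Positive measure is not necessary. The countable set $\{\frac12\}\cup\{\frac12\pm\frac1{2k}:k\in\mathbb N\}$ is not porous at $\frac12$, so the limit holds there, although all roots of $Q_n$ are almost surely simple. For the middle third Cantor set it holds at no point, while Theorems \ref{local} and \ref{fluct} remain valid. We do not identify the limit processes at porous points. Note also that Theorem \ref{sine} concerns the roots of $Q_n$. If $K$ is not an interval, our results on the roots of $P_{n,n}$ are those of Section 3.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

F. Bekerman, A. Figalli, A. Guionnet (2015). Transport maps for $\beta$-matrix models and universality. Comm. Math. Phys. 338, 589--619.

M. Birke, H. Dette (2009). A note on random orthogonal polynomials on a compact interval. Proc. Amer. Math. Soc. 137, 3511--3522. arXiv:0809.4936.

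A. Borodin, V. Gorin, A. Guionnet (2017). Gaussian asymptotics of discrete $\beta$-ensembles. Publ. Math. IH\'ES 125, 1--78.

P. Bourgade, L. Erd\H os, H.-T. Yau (2014). Universality of general $\beta$-ensembles. Duke Math. J. 163, 1127--1190.

P. Bourgade, J. Huang (2026). Loop equations characterize random matrix statistics. arXiv:2607.07617.

P. Bourgade, K. Mody, M. Pain (2022). Optimal local law and central limit theorem for $\beta$-ensembles. Comm. Math. Phys. 390, 1017--1079.

F. C. Chang, J. H. B. Kemperman, W. J. Studden (1993). A normal limit theorem for moment sequences. Ann. Probab. 21, 1295--1309.

D. Dereudre, A. Hardy, T. Lebl\'e, M. Ma\"\i da (2021). DLR equations and rigidity for the Sine-beta process. Comm. Pure Appl. Math. 74, 172--222.

H. Dette, J. Nagel (2012). Distributions on unbounded moment spaces and random moment sequences. Ann. Probab. 40, 2690--2704.

H. Dette, D. Tomecki, M. Venker (2018). Universality in random moment problems. Electron. J. Probab. 23. arXiv:1709.02266.

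B. Eichinger, M. Luki\'c, B. Simanek (2021). An approach to universality using Weyl $m$-functions. arXiv:2108.01629.

B. Eichinger, M. Luki\'c, H. Woracek (2024). Necessary and sufficient conditions for universality limits. arXiv:2409.18045.

D. Gale (1963). Neighborly and cyclic polytopes. Proc. Sympos. Pure Math. 7, 225--232.

F. Gamboa, L. V. Lozada-Chang (2004). Large deviations for random power moment problem. Ann. Probab. 32, 2819--2837.

F. Gamboa, A. Rouault (2010). Canonical moments and random spectral measures. J. Theoret. Probab. 23, 1015--1038.

S. Karlin (1963). Representation theorems for positive functions. J. Math. Mech. 12, 599--617.

S. Karlin, Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities I. Multivariate totally positive distributions. J. Multivariate Anal. 10, 467--498.

S. Karlin, L. S. Shapley (1953). Geometry of Moment Spaces. Mem. Amer. Math. Soc. 12.

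S. Karlin, W. J. Studden (1966). Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York.

R. Killip, I. Nenciu (2004). Matrix models for circular ensembles. Int. Math. Res. Not. 2004, no. 50, 2665--2701.

M. G. Krein, A. A. Nudelman (1977). The Markov Moment Problem and Extremal Problems. Amer. Math. Soc., Providence, RI.

D. S. Lubinsky (2008). Universality limits in the bulk for arbitrary measures on compact sets. J. Anal. Math. 106, 373--394.

A. Pr\'ekopa (1973). On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335--343.

T. Ransford (1995). Potential Theory in the Complex Plane. Cambridge University Press.

B. Valk\'o, B. Vir\'ag (2009). Continuum limits of random matrices and the Brownian carousel. Invent. Math. 177, 463--508.

\endgroup
\end{document}
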